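# How Much Infinitely Wide Neural Networks Benefit from Multi-task Learning – a Sharp Statistical Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden layers are shared among tasks in order to save data. For infinitely wide ReLU networks with weight decay, it is known that the tasks influence each other, but not how much data this saves. We prove matching upper and lower bounds for each individual family of tasks. At fixed depth and accuracy, and in high dimension, the number of samples needed per task is, up to logarithms,
$$dB^2/T+B^{2k/(k+3)}.$$
Here $d$ is the input dimension, $T$ the number of tasks, $k$ the dimension of the narrowest layer before the output, and $B$ a normalized representation cost of the tasks. Without a bottleneck, joint training therefore saves at most a factor $\min(T,d)$, even if all tasks are identical. Depth changes this at a threshold of order $\log B$, across which the exponent of $B$ drops from $2$ to $1/2$. A penalty on the last hidden activations restores full pooling of the data.

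## 1 Introduction

A main argument for deep neural networks (NNs) over Gaussian processes with a fixed kernel is that many tasks can pay jointly for one representation (Caruana, 1997; Baxter, 2000). Ideally, the cost of learning this representation is divided by the number of tasks, and each task pays only for its own readout.

Heiss, Teichmann and Wutte (2021) characterized infinitely wide $\ell^2$-regularized ReLU NNs by a functional $P$ on function space. They deduced that the data of one task can change the prediction for another. They also argued that this is beneficial, that it needs no bottleneck, and that depth strengthens it. These are claims about generalization, which their theorems do not quantify.

We settle these questions in terms of sample complexity. The benefit is real, but weight decay does not achieve the ideal above. However many tasks there are, each of them pays a power of the cost of the *whole* network. We determine this power.

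### 1.1 Related Work

Pontil and Maurer (2013) and Du et al. (2021) prove upper bounds consisting of a shared and a task-specific term, for trace-norm regression and, in the second paper, for one hidden layer with weight decay. Our upper bound without a bottleneck has the same form. Maurer et al. (2016) and Mohammadigohari et al. (2026) give upper bounds for more general representations. However, upper bounds alone cannot show that joint training beats separate training, or limit by how much.

Shenouda et al. (2024) show that weight decay promotes shared neurons. Nakhleh et al. (2024) show that shallow networks trained on many tasks resemble kernel methods. This agrees with the mechanism behind our second term. However, they do not determine sample complexities.

Parkinson et al. (2024) separate depths two and three for a single task. We borrow their strategy for lower bounds: if the sample has an interpolant that is cheaper than every accurate network, then the whole regularization path fails.

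Golowich et al. (2018) use that a very deep network of bounded norm has a layer of nearly rank one. Jacot (2023) shows that large depth favors low-rank functions and may lead to rank-one interpolation. We find the order of depth at which this changes multi-task sample complexity, and the resulting exponent.

### 1.2 Contribution

- We characterize the sample complexity of deep stacked NNs with any number of stacks and any bottleneck dimensions, for each family of tasks (Section 3).
- We show that wide networks of fixed depth save at most a factor $\min(T,d)$, that this factor is attained, and that logarithmic depth acts like a one-dimensional bottleneck (Sections 3 and 4).
- We show that one further quadratic penalty removes the limitation (Section 5).

## 2 Setting and Notation

We use the architecture of Heiss et al. (2021). Let $\sigma$ be the ReLU. A *stack* is a map $x\mapsto W'\sigma(Wx+b)+b'$ whose hidden width is finite but unrestricted. A *deep stacked NN* is
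$$\mathrm{NN}_\theta=\mathrm{clip}\circ \mathrm{NN}^{(S)}\circ\tilde\sigma\circ\dots\circ\tilde\sigma\circ \mathrm{NN}^{(1)},$$
with stacks $\mathrm{NN}^{(j)}:\mathbb R^{d_{j-1}}\to\mathbb R^{d_j}$, $d_0=d$ and $d_S=T$. The activation $\tilde\sigma$ is the identity or the ReLU, and clip truncates each output to $[-1,1]$. We write $d_j=\infty$ if that dimension is unrestricted, and call the architecture *wide* if $d_1=\dots=d_{S-1}=\infty$. Put
$$k:=\min(d_0,\dots,d_{S-1}).$$

There are $L=2S$ weight matrices $W_1,\dots,W_L$. Let $\|\theta\|^2=\sum_l\|W_l\|_F^2$ and $P(f)=\inf\{\|\theta\|^2:\mathrm{NN}_\theta=f\}$. Biases are not regularized, except in Remark 5. The *size* of $\theta$ is $T^{-1/2}\prod_l\|W_l\|_F$. Layers can be rescaled by positive factors with product one without changing the function. Hence the infimal size of a parameter representing $f$ is
$$\|f\|:=T^{-1/2}\,(P(f)/L)^{L/2}.$$

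Task $t$ is a distribution on $\mathbb R^d\times[-1,1]$ with regression function $f_t^*$. We observe $n$ samples $(x_{ti},y_{ti})$ of each task. All $N=nT$ samples are independent.

**Assumption.** In every task, the coordinates of $x$ are independent and centered, lie in $[-1,1]$, and have densities bounded by $1$.

The input distributions may differ between tasks. Our upper bounds use only $|x|^2\le d$ and $\mathbb E\,xx^\top\preceq I$. Define
$$\hat R(f)=\frac1N\sum_{t,i}(f_t(x_{ti})-y_{ti})^2,\qquad R(f)=\mathbb E\hat R(f),\qquad \mathcal E(f)=R(f)-R(f^*).$$
Fix an accuracy $\varepsilon\in(0,1)$. The tasks enter our bounds only through
$$B:=\inf\{\|f\|:\mathcal E(f)\le\varepsilon\},$$
which we assume to lie in $[1,\infty)$.

### 2.1 Definition of Success and Failure

Training with weight decay means minimizing
$$\hat R(\mathrm{NN}_\theta)+\lambda\|\theta\|^2.\tag{1}$$

**Definition 1.** A network function $f$ is a *$\tau$-solution* if $\hat R(f)\le\tau$ and $\|f\|\le1+2\inf\{\|f'\|:\hat R(f')\le\tau\}$.

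Every global minimizer of (1) is a $\tau$-solution, with $\tau$ its training error. By rescaling, this remains true if each layer has its own $\lambda_l>0$. Minimum-norm interpolants are $0$-solutions.

**Definition 2.** Weight decay

- *succeeds* if, with probability at least $0.9$, $\tau$-solutions exist for $\tau=R(f^*)+2\varepsilon$ and all satisfy $\mathcal E\le3\varepsilon$;
- *fails* if, with probability at least $0.9$, all $\tau$-solutions for all $\tau\ge0$ satisfy $\mathcal E>\varepsilon$;
- *fails short of interpolation* if the same holds for all $\tau\ge\varepsilon$.

In particular, failure cannot be repaired by tuning $\lambda$ on the test error.

## 3 Characterizing the Sample Complexity

We write $\Lambda=C\log^C(2dB)$, where $C$ is a sufficiently large constant depending only on $\varepsilon$ and $L$. The number of tasks does not appear in $\Lambda$.

**Theorem 3.** *Let*
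$$n^*:=\frac{dB^2}{T}+B^{\frac{2k}{k+3}}.$$

*(a) If $n\ge\Lambda n^*$, then weight decay succeeds. Moreover, there is a $\lambda>0$ such that, with probability at least $0.9$, every global minimizer of (1) satisfies $\mathcal E\le4\varepsilon$.*

*(b) Let $B\ge\Lambda$ and $d\ge C\log(2dB)$. If $n\le n^*/\Lambda$, then weight decay fails when $k\ge4$, and fails short of interpolation when $k\le3$. The condition on $d$ is not needed if $n\le B^{2k/(k+3)}/\Lambda$.*

*Proof.* See Appendix A.4. The two terms of $n^*$ come from Lemmas 10 and 11. The matching upper bound rests on Lemmas 13 and 15. ∎

For a wide architecture with $d\ge\log B$, we have $k=d$ and $n^*\asymp B^2(d/T+1)$. This identifies the largest possible benefit.

**Corollary 4.** *Consider a wide architecture, let $\varepsilon<1/20$, and assume $B\ge\Lambda$ and $d\ge C\log(2dB)$.*

*(a) Suppose joint training with $n$ samples per task does not fail. Then, for at least $90\%$ of the tasks, separate training succeeds at accuracy $20\varepsilon$ with $\Lambda\min(T,d)\,n$ samples.*

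*(b) Suppose all tasks are identical, and let $B$ refer to one of them. Then separate training fails for $n\le dB^2/\Lambda$, while joint training succeeds for $n\ge\Lambda dB^2/\min(T,d)$.*

*Proof.* (a) Theorem 3(b) gives $dB^2\le\Lambda\min(T,d)\,n$. Take a network of size at most $2B$ and error at most $\varepsilon$. By Markov's inequality, at least $90\%$ of its outputs have both error at most $20\varepsilon$ and, as single-output networks, size at most $9B$. Apply Theorem 3(a) with $T=1$; its proof allows any upper bound in place of $B$.

(b) Copying an output $T$ times does not change the size. Apply both parts of Theorem 3. ∎

**Remark 5 (Regularized biases).** For wide architectures, Theorem 3 also holds if $\|\theta\|^2$, and hence $P$, includes the biases. See Appendix A.4.

## 4 Discussion of Multi-task Learning

### 4.1 Multi-task Learning for Fixed Depth

Weight decay generalizes once memorizing the sample becomes more expensive than representing the tasks. There are two ways to memorize.

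1. The first stack stores all $N$ labels in one scalar feature. This has size about $\sqrt{nT/d}$, so it becomes expensive as tasks are added.
2. The hidden layers supply generic features of $k$ coordinates, and each output stores its own $n$ labels. This has size about $n^{1/2+3/(2k)}$, *whatever the number of tasks*.

Equating these sizes with $B$ gives the two terms of $n^*$. Theorem 3(a) says that no network has a substantially cheaper way to overfit.

The second mechanism is what limits multi-task learning. Merging $T$ identical tasks into one output would require about $dB^2/T$ samples from each. With separate outputs, a wide network requires about $B^2$ samples from each, even as $T\to\infty$.

The following example resembles the periodic experiment of Heiss et al. (2021).

**Proposition 6.** *Let $x$ be uniform on $[-1,1]^d$, let $f_t^*(x)=\pm\cos(\pi\nu x_1)$ with $\nu\in\mathbb N$, and let $\varepsilon\le10^{-3}$. Then $B\asymp\nu^2$, with absolute constants, for every architecture and every $T$.*

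*Proof.* Piecewise linear interpolation of the cosine gives a stack of size $O(\nu^2)$. Its value can be passed on through single units with weight one.

Conversely, take a network of size $s$ and error at most $\varepsilon$. Some output has size at most $2s$ and error at most $3\varepsilon$. The same error bound then holds on some line parallel to the first axis. On at least half of the $\nu$ periods, the mean squared error is at most $6\varepsilon$. On each such period, the output passes between the levels $\pm1/2$ in both directions, so its slope varies by at least $c\nu$. By Lemma 12(a), the slope of the unclipped output has total variation at most $8s$. Hence $s\ge c'\nu^2$. ∎

### 4.2 Multi-task Learning for Growing Depth

At fixed depth, the number of stacks affects Theorem 3 only through $B$ and $\Lambda$. This changes at depth of order $\log B$.

**Theorem 7.** *For every $a\in(0,1/2)$ there are $c,C>0$, depending only on $a$ and $\varepsilon$, such that the following holds for wide architectures with $B\ge C$.*

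*(a) If $L\le c\log B$, $d\ge C$ and $n\le B^{2-a}$, then weight decay fails, for every $T$.*

*(b) If $n\le B^{1/2-a}$, then weight decay fails short of interpolation, for every $L$ and $T$.*

*(c) If $L\ge C\log B$, $T\ge(C^LdB)^9$ and $n\ge B^{1/2+a}$, then weight decay succeeds.*

*Proof.* See Appendix A.5. ∎

At logarithmic depth, polynomially many tasks suffice in (c). The gain is due to the combination of depth and many tasks: the single-task lower bound of order $dB^2$ holds at every depth, by Lemma 10.

For the tasks of Proposition 6, with $\nu$, $d$ and $T$ large, we obtain the following sample sizes up to logarithms.

| Training | Samples per task |
|---|---|
| Separate, fixed depth | $d\nu^4$ |
| Joint, wide, fixed depth | $\nu^4$ |
| Joint, bottleneck $k$, fixed depth | $\nu^{4k/(k+3)}$ |
| Joint, wide, depth at least $C\log\nu$ | $\nu^{1\pm2a}$ |
| Joint, with the penalty of Section 5 and $S\ge2$ | $1$ |

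## 5 Connection to Regularized Activations

Let $\phi_\theta(x)$ be the activation vector of the last hidden layer. Consider the objective
$$\hat R(\mathrm{NN}_\theta)+\lambda\|\theta\|^2+\frac{\mu}{N}\sum_{t,i}|\phi_\theta(x_{ti})|^2.\tag{2}$$
The quantity
$$Q(\theta):=\frac{\|W_L\|_F^2}{T}\;\mathbb E\,\frac1N\sum_{t,i}|\phi_\theta(x_{ti})|^2$$
is invariant under rescaling of layers.

**Theorem 8.** *Let $\theta^\circ$ have error at most $\varepsilon$, size $B\ge1$, and $Q=Q(\theta^\circ)>0$. There are $\lambda,\mu>0$ such that, if*
$$n\ge\Lambda\,(dB^2/T+Q+1),$$
*then with probability at least $0.9$ every global minimizer of (2) satisfies $\mathcal E\le5\varepsilon$.*

*Proof.* See Appendix A.6. ∎

### 5.1 Why Is Weight Decay Not Enough?

Suppose the first $S-1$ stacks compute $r$ features with values in $[-1,1]$, and each task is a linear function of them with a coefficient vector of norm at most one. Then $Q\le4r$, however complicated the features are. Theorem 8 gives the ideal described in the introduction, at unrestricted width.

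Weight decay alone charges a feature for the weights needed to compute it. Many cheap generic features can then cost less than one expensive correct feature. Their activations, however, must be large in total to store $n$ labels per task, and (2) charges for this.

## 6 Conclusion

We determined how many samples per task infinitely wide ReLU networks with weight decay need. Without a bottleneck and at fixed depth, the benefit of multi-task learning stops at a factor $d$. A bottleneck or logarithmic depth improves the exponent of $B$, and an activation penalty removes $B$ from the task-specific term.

Our results concern networks of nearly minimal cost at fixed accuracy. They do not say which networks gradient descent finds. We leave open the regime $\tau<\varepsilon$ for $k\le3$ and for large depth, as well as the case of few tasks in dimension $d\ll\log B$.

## Appendix A. Proofs

### A.1 Two Ways to Memorize

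Constants in this subsection depend at most on $\varepsilon$, and not on $L$.

**Lemma 9.** *Let $F(z)=\int\rho_\iota(v_\iota\cdot z)\,\pi(d\iota)$ with $\rho_\iota\in C_c^2(\mathbb R;\mathbb R^T)$. Assume that $\iint\rho_\iota''(b)\,\sigma(v_\iota\cdot z-b)\,db\,\pi(d\iota)$ converges absolutely. On any finite set, $F$ agrees with a stack satisfying*
$$\|W\|_F\|W'\|_F\le\int|v_\iota|\int|\rho_\iota''(b)|\,db\,\pi(d\iota).$$

We call the right-hand side the *cost* of the representation.

*Proof.* The double integral equals $F(z)$. In finite dimension, the mean of a probability measure lies in the convex hull of any set of full measure. So on the finite set $F=\sum_jc_ja_j\sigma(e_j\cdot z-b_j)$, a finite sum with unit vectors $a_j,e_j$ and numbers $c_j\ge0$ that add up to the cost. Put a factor $\sqrt{c_j}$ in each layer. ∎

The next lemma is a variant of the memorization theorem of Bubeck et al. (2020).

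**Lemma 10.** *Let $d\ge C\log(2N)$. With probability at least $0.95$, some network has training error $0$ and size at most $C\log^C(2N)\,(1+\sqrt{N/d})$.*

*Proof.* Number the samples $1,\dots,N$. Each coordinate has variance at least $1/12$. By Hoeffding's inequality, with probability $0.99$ we have $|x_i|^2\ge d/20$ and $|x_i-x_j|^2\ge d/10$ for all $i\ne j$. Put
$$\Omega^2=100\log(10N),\qquad\kappa(x,x')=e^{-\Omega^2|x-x'|^2/(2d)}.$$
On this event, $\kappa(x_i,x_j)\le(10N)^{-5}$ for $i\neq j$. Likewise, $\mathbb E\kappa(x,x')\le2(10N)^{-5}$ for independent inputs.

The matrix with entries $(x_i\cdot x_j)\kappa(x_i,x_j)$ is diagonally dominant. Hence some $F(x)=\sum_j\alpha_j(x\cdot x_j)\kappa(x,x_j)$ interpolates all labels, with
$$|\alpha_j-\alpha_j^0|\le\frac1{Nd},\qquad\alpha_j^0:=\frac{y_j}{\max(|x_j|^2,d/20)}.$$
For $v\sim\mathcal N(0,\Omega^2I/d)$,
$$F(x)=\operatorname{Re}\mathbb E_v\big[(u_v\cdot x)e^{\mathrm iv\cdot x}\big],\qquad u_v=\sum_j\alpha_jx_je^{-\mathrm iv\cdot x_j}.$$

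We first bound $s_v:=|u_v|+\max_i|u_v\cdot x_i|$. Replacing $\alpha$ by $\alpha^0$ changes it by at most $2$. Given $v$, the vectors $Y_j=\alpha_j^0x_je^{-\mathrm iv\cdot x_j}$ are independent and have norm at most $20/\sqrt d$. Their means $m_j$ satisfy $\mathbb E_v|m_j|^2\le(400/d)\,\mathbb E\kappa(x,x')$, so that $\mathbb E_v(\sum_j|m_j|)^2\le1/d$. Also $\mathbb E|\sum_j(Y_j-m_j)|^2\le400N/d$.

Given $v$ and $x_i$, the variables $Y_j\cdot x_i$ with $j\ne i$ are independent and have sub-Gaussian norm at most $C/\sqrt d$. Finally, $|Y_i\cdot x_i|\le1$. Taking the maximum over $i$ and using Markov's inequality, we get with probability $0.98$
$$\mathbb E_vs_v^2\le C\log(2N)(1+N/d).$$

Now choose a Schwartz function $q$ with $\int e^{\mathrm i\eta z}q(\eta)\,d\eta=z$ on $[-1,1]$. If $u$ is the real or imaginary part of $u_v$, then on the sample
$$(u\cdot x)e^{\mathrm iv\cdot x}=s_v\int e^{\mathrm i(v+\eta u/s_v)\cdot x}q(\eta)\,d\eta.$$
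Let $\Gamma_v=1+|v|+\max_i|v\cdot x_i|$. For $w=v+\eta u/s_v$, both $|w|$ and $\max_i|w\cdot x_i|$ are at most $\Gamma_v+|\eta|$. After a smooth cutoff outside this range, a cosine of $w\cdot x$ has cost at most $C(\Gamma_v+|\eta|)^2$. The total cost is therefore at most $C\,\mathbb E_v[s_v\Gamma_v^2]$. Since $\mathbb E_v\Gamma_v^4\le C\log^4(2N)$, Cauchy–Schwarz and Lemma 9 give a scalar stack with the claimed bound.

Pass its value through single units with weight one, using biases to keep them active on the sample. Copy it to all $T$ outputs. This does not change the size. ∎

**Lemma 11.** *Let $1\le p\le k$. With probability at least $0.95$, some network has size at most*
$$C\,p^{L/2}\log^4(2n)\;n^{\frac12+\frac3{2p}},$$
*and has training error $0$ if $p\ge4$, and at most $\varepsilon$ if $p\le3$.*

*Proof.* Let $z$ consist of the first $p$ coordinates of $x$, divided by $\sqrt p$. Then $|z|\le1$. Within one task, put $\delta_i=\min(1,\min_{j\ne i}|z_i-z_j|)$. The unit ball of $\mathbb R^p$ has volume at most $(2\pi e/p)^{p/2}$. With $\delta_0=n^{-1/p}/5$, this gives
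$$\mathbb P(\delta_i<s\delta_0)\le s^p\qquad(0<s\le1).$$
If $p\ge4$, keep all points. If $p\le3$, discard those with $\delta_i<\varepsilon\delta_0/200$. With probability $0.98$, at most $\varepsilon N/4$ points are discarded in total, and they contribute at most $\varepsilon$ to $\hat R$. In both cases $\mathbb E[\delta_i^{-3};\,i\text{ kept}]\le Cn^{3/p}$.

Let $\chi(u)=\exp(1-1/(1-u^2))$ on $(-1,1)$ and $\chi=0$ elsewhere. This standard bump satisfies $|\hat\chi(r)|\le Ce^{-c\sqrt{|r|}}$. Put $\psi(u)=\chi(u)\cos(\Omega u)$ with $\Omega=C\log^2(2n)$. Splitting the integral at $|r|=\Omega/2$ shows
$$\int(1+r^4)\big(|\hat\psi(r)|+|\hat\psi(r)|^2\big)e^{-r^2/2}\,dr\le\frac1{4n^2}.\tag{3}$$
For $v\sim\mathcal N(0,I_p)$, the function
$$\mathbb E_v\,\psi\Big(\frac{v\cdot(z-z_i)}{\delta_i}\Big)=\frac1{2\pi}\int\hat\psi(r)\,e^{-r^2|z-z_i|^2/(2\delta_i^2)}dr$$
equals $1$ at $z_i$. By (3), its modulus is at most $1/(2n)$ at the other points of the task. So there are $|\alpha_i|\le2$ such that $\mathbb E_v\rho_{t,v}(v\cdot z)$ interpolates the kept points of task $t$, where
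$$\rho_{t,v}(u)=\sum_{i\text{ kept}}\alpha_i\,\psi\big((u-v\cdot z_i)/\delta_i\big).$$

Write $\rho_{t,v}''=\sum_i\alpha_i\delta_i^{-3/2}e_i$ with $e_i(u)=\delta_i^{-1/2}\psi''((u-v\cdot z_i)/\delta_i)$. Then $\|e_i\|_{L^2}\le C\Omega^2$. For $i\ne j$, averaging over $v$ multiplies the integrand in Plancherel's formula by $e^{-r^2|z_i-z_j|^2/2}\le e^{-r^2\delta_i^2/2}$. Cauchy–Schwarz and (3) give
$$|\mathbb E_v\langle e_i,e_j\rangle|\le C\Omega^2\Big(\int r^4|\hat\psi(r)|^2e^{-r^2}dr\Big)^{1/2}\le C\Omega^2/n.$$
Hence $\mathbb E_v\|\rho_{t,v}''\|_{L^2}^2\le C\Omega^4\sum_i\delta_i^{-3}$.

The vector $\rho_v=(\rho_{t,v})_t$ is supported in $|u|\le|v|+1$. By Cauchy–Schwarz, its cost is at most $Cp^{3/4}\Omega^2(\sum_{t,i}\delta_{ti}^{-3})^{1/2}$, the sum running over kept points. With probability $0.98$, this sum is at most $CTn^{1+3/p}$.

Use the stack from Lemma 9 as the last stack. The matrix computing $z$ has Frobenius norm one. The remaining layers carry $z$, shifted to be nonnegative, through $L-3$ identity matrices of norm $\sqrt p$. If $L=2$, absorb the map $x\mapsto z$ into the stack. ∎

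### A.2 The Complexity of Single Neurons

In A.2–A.4 and A.6, constants may depend on $L$ and $\varepsilon$, except where the dependence on $L$ is displayed.

By rescaling, a network of size at most $B$ can be *normalized*: $\|W_l\|_F\le1$ for $l<L$, and $\|W_L\|_F\le M:=B\sqrt T$. On any Euclidean space, let $\mathcal G_1=\{z\mapsto v\cdot z:|v|\le1\}$, and let $\mathcal G_{l+1}$ be the absolutely convex hull of
$$\mathcal G_l\cup\{\sigma(g+b)-\sigma(b):g\in\mathcal G_l,\ b\in\mathbb R\}.$$
By induction and Cauchy–Schwarz, a unit of layer $l<L$ minus its value at $0$ lies in $\omega\,\mathcal G_{l+1}$, where $\omega$ is the norm of its row of $W_l$. In particular, $\phi_j-\phi_j(0)=\omega_jg_j$ with $g_j\in\mathcal G_L$ and $\sum_j\omega_j^2\le1$. The unclipped output is
$$F=c+\sum_ja_jg_j,\qquad c,a_j\in\mathbb R^T,\qquad\sum_j|a_j|\le M,\tag{4}$$
where $a_j$ is $\omega_j$ times the $j$-th column of $W_L$.

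**Lemma 12.** *(a) Every $g\in\mathcal G_L$ vanishes at $0$, is $1$-Lipschitz, and is a difference $g^+-g^-$ of convex $1$-Lipschitz functions.*

*(b) On $N$ points of norm at most $r$, and for $\delta\le r$, the class $\mathcal G_L$ has a $\delta$-net in the maximum norm of log-cardinality at most $C^L(r/\delta)^2\log^2(2Nr/\delta)$.*

*Proof.* (a) Use induction and the identity $\sigma(g+b)=\max(g^++b,g^-)-g^-$.

(b) We follow a route of Srebro et al. (2010). For $s$ of the points and independent uniform signs $\zeta_i$, let $\rho_l=\mathbb E\sup_{\mathcal G_l}|\sum_i\zeta_ig(z_i)|$. Then $\rho_1\le r\sqrt s$. Biases with $|b|>r$ produce only $g$ or $0$. The contraction inequality thus gives $\rho_{l+1}\le3\rho_l+3r\sqrt s$, and $\rho_L\le6^Lr\sqrt s$.

Hence the fat-shattering dimension satisfies $\mathrm{fat}(\delta)\le36^Lr^2/\delta^2$. By Alon et al. (1997), a $[-r,r]$-valued class on $N$ points has a $\delta$-net of log-cardinality at most $C(1+\mathrm{fat}(\delta/C))\log^2(2Nr/\delta)$. ∎

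Fix points $z_{ti}$ of norm at most $r$, with $r\ge1$, and orthogonal projections $\Pi_t$ of $\mathbb R^n$. Write $g^t=(g(z_{ti}))_i$. For independent standard Gaussian vectors $\xi_t\in\mathbb R^n$, put
$$\|g\|_\Pi^2=\sum_t|\Pi_tg^t|^2,\qquad Z(g)^2=\sum_t\langle\xi_t,\Pi_tg^t\rangle^2.$$
The next bound is in the spirit of Krahmer et al. (2014). Its complexity term $r\sqrt n$ does not grow with $T$.

**Lemma 13.** *With $H=C\log^3(2N)$, we have $\mathbb E\sup_{g\in\mathcal G_L}(Z(g)-H\|g\|_\Pi)_+\le Hr\sqrt n$.*

*Proof.* $Z$ is a seminorm. For a fixed array $u$, $Z(u)$ has mean at most $\|u\|_\Pi$ and is $\sqrt n\,|u|_\infty$-Lipschitz in $\xi$.

Fix $s>0$ and $J=\lceil\log_22N\rceil$. Inside $\{g:\|g\|_\Pi\le s\}$, choose nets of mesh $\delta_j=2^{-j}r$ for $0\le j\le J$, starting with $\{0\}$. Each such $g$ is a sum of $J$ links between consecutive nets and a remainder.

A link $u$ at level $j$ satisfies $\|u\|_\Pi\le2s$ and $|u|_\infty\le3\delta_j$. By Lemma 12, there are at most $\exp(C4^j\log^22N)$ of them. Gaussian concentration gives $\mathbb E\max_u(Z(u)-2s)_+\le Cr\sqrt n\log2N$. The remainder contributes at most $|\xi|r\sqrt n/N$. Thus
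$$\mathbb E\sup_{\|g\|_\Pi\le s}(Z(g)-2Js)_+\le Cr\sqrt n\log^22N.$$
Sum this over $s=r,2r,4r,\dots$ up to $2r\sqrt N$. Every $g$ is covered by some $s\le r+2\|g\|_\Pi$. ∎

### A.3 Rademacher Bounds

The loss $\ell(a,y)=(\mathrm{clip}(a)-y)^2$ lies in $[0,4]$ and is $4$-Lipschitz in $a$. For a set $\mathcal H$ of output arrays, put
$$\mathrm{Rad}(\mathcal H)=\mathbb E\sup_{F\in\mathcal H}\Big(\frac1N\sum_{t,i}\zeta_{ti}\,\ell(F_{ti},y_{ti})\Big)_+.$$
Changing the losses by $\varepsilon$ on average changes this by at most $\varepsilon$. Bounded differences give the following *union bound*. For a union of $K$ sets, Rad exceeds the largest of their expected suprema, taken without positive part, by at most $C\sqrt{\log(2K)/N}$.

**Lemma 14.** *Let $\Pi_t$ project onto $V_t^\perp$, where $V_t\subset\mathbb R^n$ contains the constants and has dimension at most $m$. Let $\mathcal H$ consist of the arrays $(F_t(z_{ti}))$ with $F$ as in (4) and $\sum_j|a_j|\,\|g_j\|_\Pi\le\beta\sqrt{TN}$. Then*
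$$\mathrm{Rad}(\mathcal H)\le C\log^3(2NBr)\Big(\sqrt{\frac mn}+\frac\beta{\sqrt n}+\frac{Br}{\sqrt N}\Big).$$

*Proof.* Because of the clipping, we may assume $|c_t|\le1+Mr$. The component of $F_t$ in $V_t$ then has norm at most $\sqrt n(1+2Mr)$. Replace it by a point of a Euclidean $1$-net, which changes the mean loss by at most $4/\sqrt n$. Over all tasks, there are at most $\exp(CTm\log(2NBr))$ choices.

For a fixed choice, contraction and comparison of signs with Gaussians bound the expected supremum by
$$\frac CN\,\mathbb E\sup\sum_t\langle\xi_t,\Pi_tF_t\rangle\le\frac CN\,\mathbb E\sup\sum_j|a_j|Z(g_j)\le\frac{CH}N\big(\beta\sqrt{TN}+Mr\sqrt n\big).$$
The last step is Lemma 13. Conclude with the union bound. ∎

The next lemma adapts the polytope approximation of Dudley (1974). Its exponent is known for one hidden layer (Siegel and Xu, 2024). Here it holds at every depth and at every point.

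**Lemma 15.** *Let $g_j\in\mathcal G_L$ be finitely many functions on $\mathbb R^k$, let $\mu_j\ge0$ with $\sum_j\mu_j\le1$, and let $m\in\mathbb N$. The ball $|z|\le r$ has a partition, given by the first minimizer among $m$ affine functions, and there are functions $p_j$, affine on each cell, such that on the whole ball*
$$\sum_j\mu_j(g_j(z)-p_j(z))^2\le\eta^3,\qquad\eta:=3(r+2)m^{-1/k}.$$

*Proof.* The function $\Psi=\sum_j\mu_j(g_j^++g_j^-)$ is convex and $2$-Lipschitz. Choose an $\eta$-net $w_1,\dots,w_m$ of the ball of radius $r+2$. Let $z_a$ minimize $\Psi(z)+|z-w_a|^2/2$, so that $s_a:=w_a-z_a\in\partial\Psi(z_a)$. Put
$$D_a(z)=\tfrac12|z-z_a|^2+\big[\Psi(z)-\Psi(z_a)-s_a\cdot(z-z_a)\big].$$
Up to a term independent of $a$, these functions are affine. Assign $z$ to the first $a$ that minimizes $D_a(z)$.

For $s\in\partial\Psi(z)$, the bracket is at most $(s-s_a)\cdot(z-z_a)$. Hence $2D_a(z)\le|z+s-w_a|^2$, and $\min_aD_a(z)\le\eta^2/2$. On cell $a$, therefore, $|z-z_a|\le\eta$ and the bracket is at most $\eta^2/2$.

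Decompose $s_a$ into subgradients of the $g_j^\pm$ at $z_a$. Let $p_j$ be the difference of the two resulting tangent functions. The remainders $e_j^\pm$ lie in $[0,2\eta]$, and $\sum_j\mu_j(e_j^++e_j^-)$ equals the bracket. So $\sum_j\mu_j(e_j^+-e_j^-)^2\le2\eta\cdot\eta^2/2$. ∎

Given inputs with $|x_{ti}|^2\le d$, define two classes of normalized networks with $\|W_L\|_F\le B\sqrt T$:
$$\mathcal A(B,Q):\ \ \frac{\|W_L\|_F^2}{T}\min_c\frac1N\sum_{t,i}|\phi(x_{ti})-c|^2\le Q,\qquad\quad\mathcal N(B,D):\ \ \frac1N\sum_{t,i}|W_1x_{ti}|^2\le D^2.$$

**Proposition 16.** *Let $B,Q,D\ge1$, and let the constant in $\Lambda$ depend on $D$ as well.*

*(a) If $n\ge\Lambda(dB^2/T+Q)$, then $\mathrm{Rad}(\mathcal A(B,Q))\le\varepsilon$.*

*(b) If $n\ge\Lambda(dB^2/T+B^{2k/(k+3)})$, then $\mathrm{Rad}(\mathcal N(B,D))\le\varepsilon$.*

*Proof.* It suffices to obtain an absolute multiple of $\varepsilon$. We may assume $Q\le dB^2$, since the constraint is otherwise void.

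*Reduction to few tasks.* Let $T_0=\lceil dB^2\rceil$. If $T>2T_0$, split the tasks into fixed blocks of between $T_0$ and $2T_0$ tasks. For a given network, call a block bad if its mean squared row norm of $W_L$, or its mean of $|\phi-c|^2$ (respectively $|W_1x|^2$), exceeds $1/\varepsilon$ times the overall mean. Bad blocks contain at most $2\varepsilon T$ tasks. On the other blocks, the network lies in the class with parameters $B/\sqrt\varepsilon$, $Q/\varepsilon^2$ and $D/\sqrt\varepsilon$. So we may assume $T\le2T_0$.

Below, $H$ denotes factors of the form $C\log^C(2ndB)$. For $1\le u\le2dB^2$, the condition $n\ge\Lambda u$ implies $n\ge Hu$ if the constant in $\Lambda$ is large enough.

*(a)* Apply Lemma 14 with $z=x$, $r=\sqrt d$ and $V_t$ the constants. By Cauchy–Schwarz, $\sum_j|a_j|\|g_j\|_\Pi\le\sqrt{TNQ}$. The resulting bound is $H(\sqrt{Q/n}+B\sqrt{d/N})$.

*(b)* We have $|\phi(x)-\phi(0)|\le|W_1x|$, so $\mathcal N(B,D)\subset\mathcal A(B,B^2D^2)$. This settles the case $k>\log B$, where $B^2\le e^6B^{2k/(k+3)}$.

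Let $k\le\log B$ and $r=1+D\sqrt{k/\varepsilon}$. If $k=d$, put $z_{ti}=x_{ti}$. Otherwise, let $h(x)\in\mathbb R^k$ be the activations of a narrowest bottleneck minus their value at $0$. The unclipped output is $F\circ h$, with $F$ of the form (4) on $\mathbb R^k$. The coordinates of $h$ lie in $\mathcal G_L$, and $|h(x)|\le|W_1x|$.

By Lemma 12, some $\tilde h$ from a fixed set of log-cardinality $HdB^2$ satisfies $|h-\tilde h|\le\varepsilon/B$ on the sample. Put $z_{ti}=\tilde h(x_{ti})$ if this has norm at most $r$, and $z_{ti}=0$ otherwise. The second case occurs at most $\varepsilon N$ times. The Lipschitz constants of the $F_t$ are at most $B$ on average. Replacing $h(x_{ti})$ by $z_{ti}$ therefore changes the mean loss by at most $8\varepsilon$.

Now fix $(z_{ti})$ and apply Lemma 15 with $\mu_j=|a_j|/M$. The induced partition of the sample is determined by the signs of at most $Nm^2$ linear forms in $m(k+1)$ variables. So there are at most $(2Nm^2+1)^{m(k+1)}$ partitions. For each of them, apply Lemma 14 with $V_t$ the cellwise affine functions, of dimension at most $m(k+1)$. Jensen's inequality allows $\beta=B\eta^{3/2}$. The union bound gives
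$$\mathrm{Rad}(\mathcal N(B,D))\le8\varepsilon+H\Big(B\sqrt{\frac dN}+\sqrt{\frac mn}+\frac{B\,m^{-3/(2k)}}{\sqrt n}\Big).$$
Choose $m=\lfloor\varepsilon^2n/H^2\rfloor$. The last term becomes $Bn^{-(k+3)/(2k)}$ times a factor of the same form as $H$. Under the hypothesis, each of the three terms is at most $\varepsilon$. ∎

### A.4 Proof of Theorem 3 and Remark 5

*Part (a).* Let $\Sigma=\sum_{t,i}x_{ti}x_{ti}^\top$. The matrix Chernoff inequality gives $\mathbb E\|\Sigma\|_{\rm op}\le C(N+d\log2d)\le C'N$. If $\|\Sigma\|_{\rm op}\le D^2N$, then every normalized network satisfies the constraint defining $\mathcal N(\cdot,D)$.

Fix a constant $C_1$. Take $D$ large, and apply Proposition 16(b) with $C_1B$ and a small multiple of $\varepsilon$. Symmetrization and Markov's inequality show that, with probability $0.95$,
$$R(\mathrm{NN}_\theta)\le\hat R(\mathrm{NN}_\theta)+\varepsilon\quad\text{for all }\theta\text{ of size at most }C_1B.\tag{5}$$

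Choose $\theta^\circ$ of size at most $2B$ and error at most $\varepsilon$. With probability $0.99$, its training error is at most $\tau=R(f^*)+2\varepsilon$. Then every $\tau$-solution has a parameter of size at most $6B$, and (5) gives $\mathcal E\le3\varepsilon$.

For (1), balance the layers of $\theta^\circ$ and put $\lambda=\varepsilon/(L(2B\sqrt T)^{2/L})$. A minimizer has objective at most $R(f^*)+3\varepsilon\le4$. Its size is therefore at most $2(4/\varepsilon)^{L/2}B$, and (5) gives $\mathcal E\le4\varepsilon$.

*Part (b).* Suppose some network has training error at most $\tau_0$ and size less than $(B-1)/2$. Then every $\tau$-solution with $\tau\ge\tau_0$ has $\|f\|<B$, and hence $\mathcal E(f)>\varepsilon$.

If $n\le2dB^2/(T\Lambda)$, Lemma 10 supplies such a network with $\tau_0=0$. Otherwise $n\le2B^{2k/(k+3)}/\Lambda$. In this case we use Lemma 11, which needs no condition on $d$, with $p=\min(k,4+\lceil\log B\rceil)$. If $p<k$, then $n^{3/(2p)}\le e^3$. So for either value of $p$,
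$$n^{1/2+3/(2p)}\le e^3B\sqrt{2/\Lambda}.$$
The size in Lemma 11 is thus less than $(B-1)/2$. ∎

*Regularized biases.* The size of $\theta$ is still at most $T^{-1/2}(\|\theta\|^2/L)^{L/2}$. Part (a) therefore carries over, with $\theta^\circ$ chosen so that this larger quantity is at most $2B$.

For (b), realize both interpolants as bias-free networks of the input $(x,1)$. In Lemma 9, this replaces $|v_\iota|$ by $|(v_\iota,b)|$. The biases are at most $C(\Gamma_v+|\eta|)$ in Lemma 10 and at most $|v|+1$ in Lemma 11, so the cost bounds persist. Carry each signal as its positive and negative parts, together with one constant unit. This multiplies the product of norms by at most $(Cp)^L$, with $p=1$ in Lemma 10. Balancing the layers now controls all parameters. ∎

### A.5 Proof of Theorem 7

Constants in this subsection do not depend on $L$.

For (a), apply Lemma 11 with $p=\lceil12/a\rceil$, and choose $c$ so that $p^{L/2}\le B^{a/8}$. The size is at most $CB^{1-a/8}\log^4B$. For (b), take $p=1$, which gives size at most $CB^{1-2a}\log^4B$. In both cases, conclude as in A.4.

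For (c), we show that the hidden representation of a deep normalized network stays close to a small family of curves.

An *arc* is a continuous piecewise linear map $\gamma$ from a compact interval $I$ to a Euclidean space. Let $v(\gamma)$ be its maximal speed. Let $A(\gamma)$ be the total variation of $\gamma'$, extended by zero outside $I$, so that $A\ge2v$. The *weight*
$$w(\gamma)=\big(v(\gamma)A(\gamma)|I|^2\big)^{1/3}$$
is invariant under affine reparametrization and is at least $\mathrm{length}(\gamma)^{2/3}$. A segment of length $s$ has weight $(2s^2)^{1/3}$. An *$h$-cover* of a set is a finite family of arcs whose $h$-neighborhoods cover it. Its *price* is $\sum_\gamma(1+w(\gamma)h^{-2/3})$.

**Lemma 17.** *Let $\Phi(u)=W\sigma(u)+b$ or $\Phi(u)=Wu+b$, with $\|W\|_F\le1$. Let $U$ have an $h$-cover.*

*(a) $\Phi$ increases neither $v$ nor $A$. Hence $\Phi(U)$ has an $h$-cover of no greater price.*

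*(b) Let $q\ge4$ be an integer, let $\delta=q^{-4}$, and suppose $\|W\|_{\rm op}^2\ge1-\delta^2$. Then $\Phi(U)$ has a $(3h/q)$-cover whose price is larger by a factor of at most $C_0q^{2/3}$, where $C_0$ is absolute.*

*Proof.* (a) For a scalar arc, $A(\sigma\circ\gamma)\le A(\gamma)$; compare Nakhleh and Nowak (2026). Indeed, across a maximal interval where $\gamma<0$, the extended slope takes a value $\le0$ and a value $\ge0$. Replacing it by zero on that interval does not increase its variation. For a general arc, let $W_{\cdot j}$ be the columns of $W$. The Cauchy–Schwarz and Minkowski inequalities give
$$A(\Phi\circ\gamma)\le\sum_j|W_{\cdot j}|\,A(\gamma_j)\le\Big(\sum_jA(\gamma_j)^2\Big)^{1/2}\le A(\gamma).$$
Finally, $\Phi$ is $1$-Lipschitz.

(b) Let $e$ be a top left singular vector of $W$, and call components orthogonal to $e$ *transversal*. The transversal part of $\Phi$ is $\delta$-Lipschitz. Consider one arc $\gamma$ on $[0,1]$ with parameters $v,A,w$, and put $\tilde\gamma=\Phi\circ\gamma$. Its transversal speed is at most $\delta v$. The image of the $h$-neighborhood of $\gamma$ lies within $\delta h$ of $\tilde\gamma+[-h,h]e$. If $v=0$, one segment suffices. Otherwise put
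$$K=\lceil wh^{-2/3}\rceil,\qquad s=\max(q\delta v,\,A/K),$$
and note that $vA\le K^3h^2$.

The step function $e\cdot\tilde\gamma'$, extended by zero, has variation at most $A$. By the coarea formula, for some $s'\in[s,2s]$ it crosses the levels $\pm s'$ at most $A/s$ times in total. Call the maximal open intervals on which it stays above $s'$, or stays below $-s'$, *fast*. Their complement in $[0,1]$ consists of at most $A/(2s)+1$ closed *slow* intervals, which may be points. On these, the speed is at most $3s$.

On a fast interval, changing the $e$-coordinate by at most $h$ causes a transversal drift of at most $h/q$. So every point of $\tilde\gamma+[-h,h]e$ lies within $h/q$ of $\tilde\gamma$, or within $h/q$ of a set $\tilde\gamma(I)+[-h,h]e$ with $I$ slow. We keep $\tilde\gamma$ and cover these sets to within $h/q$.

*Case $s=A/K$.* Cut the slow intervals into at most $3K$ pieces of duration at most $1/K$. Each piece has length at most $\min(v,3A/K)/K\le2h$. Its transversal length is at most $\min(\delta v,A/(qK))/K\le h/q$. Both bounds follow by taking geometric means. One segment of length $6h$, parallel to $e$, therefore suffices for each piece.

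*Case $s=q\delta v$.* There are at most $2K$ slow intervals. If $\tilde\gamma|_I$ has length at most $h/q$, use one segment of length $2h$. Otherwise use the $2q+1$ translates of $\tilde\gamma|_I$ by $(jh/q)e$, $|j|\le q$. Including the boundary speeds,
$$\sum_IA(\tilde\gamma|_I)\le A+6s\Big(\frac A{2s}+1\Big)\le7A.$$
Hölder's inequality gives $\sum_Iw(\tilde\gamma|_I)\le(21sA)^{1/3}\le3w/q$. So the translates have total weight at most $9w$. Each has weight at least $(h/q)^{2/3}$, so there are at most $9Kq^{2/3}$ of them.

In both cases the total error is at most $\delta h+2h/q\le3h/q$, and the new price is at most $C_0Kq^{2/3}$. Since $K\le1+wh^{-2/3}$, summing over the arcs proves (b). ∎

**Lemma 18.** *Let $a,\rho\in(0,1)$ and $L\ge C_a\log(2/\rho)$. For every normalized network and every $r>0$, there is a space $V$ of functions on $\{x:|W_1x|\le r\}$, containing the constants and of dimension at most $C_a\rho^{-2/3-a}$, and there are $p_j\in V$ with*
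$$\sum_j(\phi_j(x)-p_j(x))^2\le9r^2\rho^2\quad\text{on this set.}$$

*Proof.* Choose $q$ with $C_0q^{2/3}\le(q/3)^{2/3+a}$, and let $J$ be minimal with $(3/q)^J\le\rho$. The first-layer preactivations have an $r$-cover by one point.

Suppose at least $J$ of the matrices $W_2,\dots,W_{L-2}$ satisfy the hypothesis of Lemma 17(b). Use part (b) at $J$ of them and part (a) at the others. The preactivations of layer $L-2$ then have an $h$-cover with $h\le r\rho$ and price at most $C_a\rho^{-2/3-a}$. Otherwise, the product of these operator norms is at most $(1-\delta^2)^{(L-3-J)/2}\le\rho$, and one point is such a cover.

Assign to each $x$ an arc $\gamma$ on $[0,1]$ and a parameter $\vartheta(x)$ such that $\gamma(\vartheta(x))$ is within $h$ of its preactivation. Along $\gamma$, the unit $\phi_j$ has speed at most $\omega_jv$ and slope variation at most $\omega_jA$, by Lemma 17(a). So the measure $\sum_j\omega_j|\phi_j''|$ has mass at most $A$.

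Let $K=\max(1,\lceil wh^{-2/3}\rceil)$. Cut $[0,1]$ into at most $2K$ intervals of length at most $1/K$ whose interiors have mass at most $A/K$. On each interval $I$, replace $\phi_j$ by its tangent at the left endpoint. The error is at most $2\omega_jv/K$, and also at most $|\phi_j''|(\operatorname{int}I)/K$. Multiplying these bounds and summing over $j$ gives a squared error of at most $2vA/K^3\le2h^2$.

Let $V$ consist of the functions that are affine in $\vartheta(x)$ on each interval of each arc. Its dimension is at most four times the price, and the total error is at most $h+\sqrt2h\le3h$. ∎

*Proof of Theorem 7(c).* As in A.4, it suffices to bound $\mathrm{Rad}(\mathcal N(6B,D))$ by an absolute multiple of $\varepsilon$, for arbitrary fixed $D$ and $\varepsilon$. At most $\varepsilon T$ rows of $W_L$ have norm above $B'=6B/\sqrt\varepsilon$. At a loss of $4\varepsilon$, we may therefore let each row range freely over the ball of radius $B'$.

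*Finitely many feature maps.* The Gram kernel of $\phi-\phi(0)$ is $G(x,x')=\sum_j\omega_j^2g_j(x)g_j(x')$. Put $\eta=(\varepsilon/B')^2$. Sample $Cd^2\eta^{-2}\log2N$ of its terms, and approximate each sampled $g_j$ to accuracy $\eta/(C\sqrt d)$. By Hoeffding's inequality and Lemma 12, these kernels have an entrywise $\eta$-net on the sample of log-cardinality at most
$$C^Ld^4B^8\log^3(2NdB).$$
We choose the net among the kernels of networks in the class. By the hypothesis on $T$, the union bound over the net costs at most $\varepsilon$.

The possible outputs of task $t$ are $c\mathbf 1+G_t^{1/2}u$ with $|u|\le B'$, where $G_t$ is its $n\times n$ Gram matrix. For positive semidefinite matrices, $\|G_t^{1/2}-\tilde G_t^{1/2}\|_{\rm op}\le\|G_t-\tilde G_t\|_{\rm op}^{1/2}$, and here this is at most $\sqrt{\eta n}$. So passing to the net changes the mean loss by at most $4\varepsilon$.

*One feature map.* Discard the at most $\varepsilon N$ samples with $|W_1x|>r:=D/\sqrt\varepsilon$. Apply Lemma 18 with $\rho=B^{-3/4}$, so that $m=\dim V\le CB^{1/2+3a/4}$.

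For each task, project the output vector onto the restriction of $V$ to its remaining samples. After bounding the output bias as in Lemma 14, this projection has norm at most $CB\sqrt n$. Replace it by a point of an $\varepsilon\sqrt n$-net of cardinality $(CB)^m$. The residual is linear in the row of $W_L$, with a coefficient matrix of Frobenius norm at most $3r\rho\sqrt n$. Contraction and the union bound give an absolute multiple of $\varepsilon$, plus
$$C\sqrt{\frac{m\log B}n}+\frac{CB\rho}{\sqrt n}.$$
For $n\ge B^{1/2+a}$, this tends to zero as $B\to\infty$. ∎

### A.6 Proof of Theorem 8

Balance the layers of $\theta^\circ$, and let $q^\circ=\mathbb E\frac1N\sum_{t,i}|\phi_{\theta^\circ}(x_{ti})|^2$. Put $\lambda=\varepsilon/\|\theta^\circ\|^2$ and $\mu=\varepsilon/(100q^\circ)$. With probability $0.98$, the objective (2) at $\theta^\circ$ is at most $R(f^*)+4\varepsilon\le5$. On this event, every minimizer has $\hat R\le R(f^*)+4\varepsilon$ and satisfies
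$$\text{size}\le C_1B,\qquad\hat Q:=\frac{\|W_L\|_F^2}{TN}\sum_{t,i}|\phi(x_{ti})|^2\le C_1Q.\tag{6}$$
It remains to show that, with probability $0.95$, we have $R\le\hat R+\varepsilon$ for all networks satisfying (6). This class depends on the data.

Draw an independent second sample, marked by primes. By Hoeffding's inequality, the probability of a violation is at most twice the probability that some network satisfying (6) has $\hat R'-\hat R>\varepsilon/2$. Condition on the $N$ pairs of samples, and swap each pair according to a random sign $\zeta_i$.

Consider functions $u=g+b$ with $g\in\mathcal G_L$ and $|b|\le2\sqrt d$, as vectors in $\mathbb R^{2N}$. Put $Y(u)=\sum_i\zeta_i(u(x_i')^2-u(x_i)^2)$. Chain as in Lemma 13 inside the sets $\{|u|_2\le s\}$, for $s=\sqrt d,2\sqrt d,4\sqrt d,\dots$

Along a link of mesh $\delta_j$, the coefficient vector of $Y$ changes by at most $C\delta_js$ in Euclidean norm. By Hoeffding's inequality and Lemma 12, with probability $0.99$ every link, for every $j$ and $s$, contributes at most $Cs\sqrt d\log2N$. The final remainder contributes at most $Cs\sqrt d$. Hence, for all such $u$,
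$$Y(u)\le C(\sqrt d+|u|_2)\sqrt d\log^22N\le\tfrac12|u|_2^2+Cd\log^42N.$$
For the swapped samples, this implies
$$\sum_iu(x_i')^2\le9\sum_iu(x_i)^2+Cd\log^42N.$$
If $|b|>2\sqrt d$, the same inequality holds because $|g|\le\sqrt d$.

Normalize the network. Each nonconstant unit $\phi_j$ equals $\omega_j(g_j+b_j)$, with $\sum_j\omega_j^2\le1$. Summing over the units shows that (6) implies
$$\hat Q'\le9\hat Q+C\,\frac{dB^2\log^42N}{N}\le C_2(Q+1).$$

The networks of size at most $C_1B$ with $\hat Q+\hat Q'\le C_3(Q+1)$ form a class that is invariant under the swaps. For each of the two samples, it is contained in $\mathcal A(C_1B,C_3(Q+1))$. By Proposition 16(a), both Rademacher complexities are at most $\varepsilon/1000$. Markov's inequality now bounds the probability of a violation by $2(0.01+0.004)<0.05$. ∎
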